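# ZEROS OF SINGLE-VALUED MONOTONE OPERATORS WITH THE RANGE CONDITION AND RIGIDITY OF HADAMARD SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-valued monotone operators that satisfy the range condition on a Hadamard space $X$ and take values in the dual space of Ahmadi Kakavandi and Amini. Their nonempty zero sets are characterized. Such an operator with exactly one zero exists if and only if $X$ is a closed convex subset of a Euclidean cone containing the vertex. If $X$ is proper or has finite telescopic dimension, one without zeros exists if and only if $X$ is a convex epigraph in a product $Y\times\mathbb R$. This equivalence fails for general Hadamard spaces. On Hadamard manifolds, and on proper, geodesically complete, cocompact Hadamard spaces, all such operators come from the Euclidean factor. Applications to nonexpansive mappings are given.

**Key Words and Phrases:** Monotone operators, range condition, coercivity conditions, Euclidean cone, splitting, fixed point, Hadamard spaces.

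**2020 Mathematics Subject Classification:** 47H05, 47H09, 47H10, 53C23, 53C24.

## 1. Problem description

Let $X$ be a Hadamard space with dual $X^*$, and let $A:X\to2^{X^*}$ be a monotone operator satisfying the range condition. Consider the problem of

$$\text{finding } x\in\mathbb D(A)\text{ with }\mathbf 0\in Ax. \tag{1.1}$$

Following work in Hilbert spaces [18] and Hadamard manifolds [3], Ranjbar [16] proved that (1.1) is solvable exactly when a coercivity condition **R1** holds. He also proved that the solution set is nonempty and bounded exactly when a second condition **R2** holds. His application to a nonexpansive mapping $T:X\to X$ uses the single-valued operator

$$A_Tx=\overrightarrow{Tx\,x}$$

and assumes the range condition for it. The accompanying example is a homothety of a flat space.

In a nonzero Hilbert space, the zero set of a single-valued maximal monotone operator can be any closed convex set, including the empty one. We ask what remains of this freedom in the presence of curvature. Let $\mathcal S(X)$ denote the class of monotone operators $A:X\to2^{X^*}$ that satisfy the range condition and have at most one value at each point.

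- On which spaces can an operator in $\mathcal S(X)$ violate **R1**?
- Which sets are zero sets of operators in $\mathcal S(X)$, and what does **R2** imply about $X$?

The closest earlier results known to us are the following. Khatibzadeh and Ranjbar [12, Section 6] verified the range condition for $A_T$ in flat spaces. Chaipunya [8] found a constant operator on a tripod none of whose monotone extensions satisfies it. Moslemipour and Roohi [15] characterized flat spaces through the dual pairing. These results do not describe the consequences of the range condition for one given operator.

We show that one operator in $\mathcal S(X)$ can constrain the global geometry of $X$ without forcing flatness. Section 4 answers the first question for proper spaces and for spaces of finite telescopic dimension: **R1** can fail exactly when $X$ is a convex epigraph. Section 5 characterizes the nonempty zero sets in every Hadamard space and shows that a unique zero forces a cone structure. Section 6 determines $\mathcal S(X)$ for Hadamard manifolds and for proper, geodesically complete, cocompact spaces. For instance, on a hyperbolic space of dimension at least two it contains only the zero operator. Section 7 treats fixed points.

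All results concern operators with values in $X^*$. They do not apply to the tangent vector fields of [3, 9].

## 2. Basic definitions and preliminaries

We refer to [4, 6] for CAT(0) geometry. Geodesics have unit speed, and $(1-t)a\oplus tb$ is the point of $[a,b]$ at distance $t\,d(a,b)$ from $a$. A Hadamard space is a complete geodesic space in which

$$d^2((1-t)a\oplus tb,w)\le(1-t)d^2(a,w)+t\,d^2(b,w)-t(1-t)d^2(a,b). \tag{2.1}$$

Products carry the $\ell^2$ metric. The metric projection onto a nonempty closed convex set $F$ is denoted by $P_F$.

A space is *proper* if its closed balls are compact, and *geodesically complete* if every nondegenerate segment extends to a line. It is *cocompact* if the images of some compact set under its isometries cover it. It has *finite telescopic dimension* if the geometric dimensions of its asymptotic cones are bounded. The last class includes all finite-dimensional and all Gromov hyperbolic Hadamard spaces [7].

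The *Euclidean cone* over a CAT(1) space $\Sigma$ is $[0,\infty)\times\Sigma$, with $\{0\}\times\Sigma$ collapsed to a vertex and with metric

$$d^2((s,\xi),(t,\eta))=s^2+t^2-2st\cos\min\{\pi,d(\xi,\eta)\}. \tag{2.2}$$

The quasilinearization of Berg and Nikolaev [5] is

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

Its absolute value is at most $d(a,b)d(x,y)$. We identify $t\overrightarrow{ab}$ with the function $(x,y)\mapsto t\langle\overrightarrow{ab},\overrightarrow{xy}\rangle$. These functions form the dual $X^*$ of [2], and their linear span is the space $X^\diamond$ of [10], normed by

$$\|v\|=\sup_{x\ne y}\frac{\langle v,\overrightarrow{xy}\rangle}{d(x,y)}.$$

In $X^\diamond$ we have $\overrightarrow{ab}+\overrightarrow{bc}=\overrightarrow{ac}$ and $\|\overrightarrow{ab}\|=d(a,b)$. The quasilinearization extends to a symmetric bilinear form on $X^\diamond$. This form may be indefinite, but

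$$\langle x^*,x^*\rangle=\|x^*\|^2,\qquad |\langle v,x^*\rangle|\le\|v\|\,\|x^*\|\qquad(x^*\in X^*,\ v\in X^\diamond). \tag{2.3}$$

**Definition 2.1.** [12] An operator $A:X\to2^{X^*}$, with domain $\mathbb D(A)=\{x:Ax\neq\emptyset\}$, is *monotone* if $\langle x^*-y^*,\overrightarrow{yx}\rangle\ge0$ whenever $x^*\in Ax$ and $y^*\in Ay$. It satisfies the *range condition* if, for all $x\in X$ and $\lambda>0$, there is $z\in X$ with $\lambda^{-1}\overrightarrow{zx}\in Az$.

For monotone $A$ this point $z=J_\lambda x$ is unique. The resolvent $J_\lambda$ is nonexpansive, and its fixed point set is the closed convex set $A^{-1}(\mathbf0)$ [12, Theorem 3.9]. By (2.3), $A_T$ is monotone for every nonexpansive $T$.

**Definition 2.2.** [16] The operator $A$ satisfies **R1**, respectively **R2**, if there are $z\in X$ and $\delta>0$ with the following property. Each $x\in\mathbb D(A)$ with $d(x,z)>\delta$ admits $y\in\mathbb D(A)$ with $d(y,z)<d(x,z)$ such that

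- **R1**: $\langle x^*,\overrightarrow{yx}\rangle\ge0$ for all $x^*\in Ax$;
- **R2**: $\langle y^*,\overrightarrow{yx}\rangle>0$ for some $y^*\in Ay$.

**Theorem 2.1.** *Let $A$ be a monotone operator satisfying the range condition on a Hadamard space $X$, and put $F=A^{-1}(\mathbf0)$.*

(i) [16, Theorems 4.1 and 5.1] **R1** *holds if and only if $F\neq\emptyset$, and* **R2** *holds if and only if $F$ is nonempty and bounded.*

(ii) [17, Theorem 5.3] *Let $x\in X$. If $F\ne\emptyset$, then $J_nx\to P_Fx$. If $F=\emptyset$, then $d(x,J_nx)\to\infty$.*

The result in [17] is stated for jointly $(P_2)$ families. It applies here because that property of $(J_\lambda)$ is the monotonicity inequality for $A$.

## 3. Flat geodesics

From now on, $X$ is a Hadamard space.

**Definition 3.1.** A geodesic segment, ray or line $c$ is *flat* if $s\mapsto d^2(c(s),w)-s^2$ is affine for every $w\in X$. Degenerate segments are flat.

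Thus $[a,b]$ is flat exactly when (2.1) is an equality for all $t$ and $w$. In particular, flatness passes to limits. For a nondegenerate geodesic $c$ defined at $0$,

$$2\langle\overrightarrow{c(0)c(s)},\overrightarrow{c(0)w}\rangle=s^2+d^2(c(0),w)-d^2(c(s),w).$$

Hence $c$ is flat if and only if $\overrightarrow{c(0)c(s)}=su$ for all $s$ and some unit vector $u\in X^*$. This is a version for one geodesic of a known characterization of flat spaces (see [15, Proposition 2.5]). In this case

$$d^2(c(s),w)=d^2(c(0),w)-2s\varphi(w)+s^2,\qquad\text{where }\varphi(w)=\langle u,\overrightarrow{c(0)w}\rangle. \tag{3.1}$$

**Lemma 3.1.** *Let $c:[0,l]\to X$ be flat, with $l>0$. Then the function $\varphi$ in (3.1) is linear along every geodesic issuing from $c(0)$.*

*Proof.* Let $r=d(c(0),w)>0$ and $w_t=(1-t)c(0)\oplus tw$, where $0<t\le1$. By convexity of the metric, $d(c(ts),w_t)\le t\,d(c(s),w)$. Squaring and using (3.1), we get $\varphi(w_t)\ge t\varphi(w)$.

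On the other hand, $d(c(s),w)\le d(c(s),w_t)+(1-t)r$, with equality at $s=0$. Right derivatives at $0$ give $-\varphi(w)/r\le-\varphi(w_t)/(tr)$, that is, $\varphi(w_t)\le t\varphi(w)$. □

The next lemma links the range condition to flatness. Its first step is the resolvent identity, familiar from monotone vector fields [9] and jointly firmly nonexpansive families [17]. We verify it in the present setting.

**Lemma 3.2.** *Let $A$ be monotone and satisfy the range condition. Suppose that $z=J_\lambda x\ne x$ and that $Az$ is at most countable. Then every segment $[z,x']$ containing $x$ is flat.*

*Proof.* Put $x_t=(1-t)z\oplus tx$ for $0<t\le1$. We first show, for arbitrary $x$ and $\lambda$ and without using countability, that

$$J_{t\lambda}x_t=z. \tag{3.2}$$

Let $y=J_{t\lambda}x_t$, $L=d(z,x)$, $r=d(z,y)$ and $q=d(x_t,y)$. Monotonicity gives

$$t\langle\overrightarrow{zx},\overrightarrow{zy}\rangle+\langle\overrightarrow{yx_t},\overrightarrow{yz}\rangle\le0.$$

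Expanding and using $d(x,y)\le q+(1-t)L$, we obtain

$$(1+t)r^2\le t\,d^2(x,y)-q^2-t(1-t)L^2\le-(1-t)(q-tL)^2.$$

So $r=0$, which proves (3.2).

It follows that $(t\lambda)^{-1}\overrightarrow{zx_t}\in Az$ for $0<t\le1$. For each $w$, the continuous function $t\mapsto t^{-1}\langle\overrightarrow{zx_t},\overrightarrow{zw}\rangle$ therefore takes at most countably many values, and so it is constant. Thus $\overrightarrow{zx_t}=t\overrightarrow{zx}$, and $[z,x]$ is flat.

Finally, let $x=(1-t)z\oplus tx'$ with $0<t\le 1$, and put $z'=J_{\lambda/t}x'$. By (3.2), $z'=J_\lambda((1-t)z'\oplus tx')$. Since $J_\lambda$ is nonexpansive, $d(z,z')\le(1-t)d(z,z')$. Hence $z'=z$, and the preceding paragraph applies to $[z,x']$. □

## 4. Existence of solutions

**Definition 4.1.** We call $X$ an *epigraph* if, for some Hadamard space $Y$, it is isometric to a closed convex set $E\subset Y\times\mathbb R$ such that $(y,r)\in E$ implies $(y,r+s)\in E$ for all $s\ge0$.

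The following lemma recognizes epigraphs. The product embedding in its proof is that of Adams and Ballmann [1] and Lytchak and Schroeder [13].

**Lemma 4.1.** *Let $u\in X^*$ have norm one. Suppose that, for all $x\in X$ and $s\ge0$, there is a point $\tau_sx$ with $\overrightarrow{x\,\tau_sx}=su$. Then $X$ is an epigraph.*

*Proof.* Fix $o\in X$ and put $\varphi(x)=\langle u,\overrightarrow{ox}\rangle$. Each curve $s\mapsto\tau_sx$ is a flat ray, so Lemma 3.1 shows that $\varphi$ is affine on every geodesic. Its level sets are therefore closed and convex. Moreover, $\varphi(\tau_sx)=\varphi(x)+s$ and

$$d^2(\tau_sx,\tau_ty)=d^2(x,y)+2(t-s)(\varphi(y)-\varphi(x))+(t-s)^2.$$

Consequently, for every $r\ge\max\{\varphi(x),\varphi(y)\}$,

$$\rho(x,y):=\sqrt{d^2(x,y)-(\varphi(x)-\varphi(y))^2}=d(\tau_{r-\varphi(x)}x,\tau_{r-\varphi(y)}y).$$

So $\rho$ is a pseudometric, and $\rho(x,\tau_sx)=0$. The associated metric space is an increasing union of isometric copies of level sets of $\varphi$. Its completion $Y$ is thus a Hadamard space.

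The map $x\mapsto([x],\varphi(x))$ embeds $X$ isometrically in $Y\times\mathbb R$. The image is complete and geodesic, hence closed and convex. It contains $([x],\varphi(x)+s)$, which is the image of $\tau_sx$. □

We can now describe what the failure of **R1** imposes on the space.

**Theorem 4.1.** *Let $X$ be a Hadamard space.*

(i) *There is $A\in\mathcal S(X)$ with $\inf_{x\in\mathbb D(A)}\|Ax\|>0$ if and only if $X$ is an epigraph.*

(ii) *Suppose that some $A\in\mathcal S(X)$ has no zero and that $X$ is not an epigraph. Then $X$ is not proper. Moreover, for all $k\in\mathbb N$ and $R,\varepsilon>0$, there is a map $f$ from the ball of radius $R$ in $\mathbb R^k$ to $X$ such that*

$$\big|\,d(f(a),f(b))-|a-b|\,\big|\le\varepsilon\quad\text{for all }a,b.$$

*Proof.* On an epigraph, the unit vector $u=\overrightarrow{(y,r)(y,r+1)}$ does not depend on $(y,r)$. The constant operator $Ax=-u$ is monotone and has resolvents $J_\lambda(y,r)=(y,r+\lambda)$. This proves one implication in (i).

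Now let $A\in\mathcal S(X)$ have no zero. Fix $o\in X$. By Theorem 2.1, $L_n:=d(o,J_no)\to\infty$. We consider only indices with $L_n\ge1$, and define

$$u_n=\frac1{L_n}\overrightarrow{o\,J_no},\qquad \tau^n_sx=\Big(1-\frac s{L_n}\Big)x\oplus\frac s{L_n}J_nx\quad(0\le s\le L_n).$$

By Lemma 3.2, $\overrightarrow{x\,\tau_s^nx}=(s/L_n)\overrightarrow{x\,J_nx}$. Since

$$\overrightarrow{x\,J_nx}-\overrightarrow{o\,J_no}=\overrightarrow{xo}+\overrightarrow{J_no\,J_nx}$$

and $J_n$ is nonexpansive, we get

$$\big\|\overrightarrow{x\,\tau^n_sx}-su_n\big\|\le\frac{2s\,d(o,x)}{L_n}. \tag{4.1}$$

In particular, $u_n=\overrightarrow{o\,\tau_1^no}$. Writing $g_{nm}=\langle u_n,u_m\rangle$, we have

$$\|u_n-u_m\|^2=d^2(\tau_1^no,\tau_1^mo)=2-2g_{nm}. \tag{4.2}$$

*Step 1: if $(u_n)$ has a Cauchy subsequence, then $X$ is an epigraph.* Along such a subsequence, (4.1) shows that $(\tau^n_sx)$ is Cauchy for each $x$ and $s$. Let $\tau_sx$ be its limit. Along the same subsequence $u_n\to u:=\overrightarrow{o\,\tau_1o}$, and (4.1) gives $\overrightarrow{x\,\tau_sx}=su$. Lemma 4.1 applies.

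*Step 2: proof of (i).* Put $a_n=L_n/n$, so that $A(J_no)=-a_nu_n$. Monotonicity at $J_no$ and $J_mo$ reads

$$na_n^2+ma_m^2\le(n+m)a_na_mg_{nm}. \tag{4.3}$$

As $g_{nm}\le1$, this implies $(a_n-a_m)(na_n-ma_m)\le0$. Hence $(a_n)$ is nonincreasing. If $\inf\|Ax\|>0$, its limit is positive, and (4.3) yields

$$g_{nm}\ge\frac{\min\{a_n,a_m\}^2}{a_na_m}\longrightarrow1\qquad(n,m\to\infty).$$

By (4.2) and Step 1, $X$ is an epigraph.

*Step 3: proof of (ii).* By Step 1, $(u_n)$ has no Cauchy subsequence. The points $\tau_1^no$ lie at distance one from $o$, so (4.2) shows that $X$ is not proper. Pass to a subsequence whose terms are uniformly separated. By (4.2) and a diagonal argument, we may also assume that $g=\lim_n\lim_mg_{nm}$ exists and that $g<1$.

Let $M=2R/\sqrt{1-g}$ and $0<\eta\le1/(2M)$. Choose successively indices $n_0<\dots<n_k$ such that $L_{n_i}\ge1/\eta$ and $|g_{n_in_j}-g|\le\eta$ for $i\ne j$. For $s\in[0,M]^{k+1}$, define

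$$f(s)=\tau^{n_k}_{s_k}\cdots\tau^{n_0}_{s_0}o.$$

By (4.1), $d(o,\tau^{n_i}_{s_i}x)\le2d(o,x)+M$. Thus all intermediate points lie within $2^{k+1}M$ of $o$. Summing (4.1) along the compositions, we obtain

$$\overrightarrow{f(s')f(s)}=v+e,\qquad v=\sum_{i=0}^k(s_i-s_i')u_{n_i},\qquad\|e\|=O(\eta).$$

Here and below, the implied constants depend only on $k$ and $M$. Applying (2.3) to $\overrightarrow{f(s')f(s)}$ and to each $u_{n_i}$ gives

$$\begin{aligned}
d^2(f(s),f(s'))&=\langle v,v\rangle+\langle e,v\rangle+\langle e,\overrightarrow{f(s')f(s)}\rangle\\
&=(1-g)|s-s'|^2+g\Big(\sum_{i=0}^k(s_i-s_i')\Big)^2+O(\eta).
\end{aligned}$$

The middle term vanishes when $s$ and $s'$ lie in the hyperplane $\sum_i s_i=(k+1)M/2$. The intersection of this hyperplane with the cube contains a $k$-dimensional ball of radius $M/2$. Rescaling that ball by $\sqrt{1-g}$ and taking $\eta$ small completes the proof. □

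**Corollary 4.2.** *Let $X$ be a Hadamard space that is proper or has finite telescopic dimension. Then every $A\in\mathcal S(X)$ satisfies* **R1**, *and so has a zero, if and only if $X$ is not an epigraph.*

*Proof.* By Theorems 2.1 and 4.1, it suffices to show that the maps in Theorem 4.1(ii) exclude finite telescopic dimension. Fix $k$, and take such maps $f_j$ with $R=j^2$ and $\varepsilon=1$. They induce an isometric embedding of $\mathbb R^k$ in the asymptotic cone $\lim_\omega(X,d/j,f_j(0))$. Since $k$ is arbitrary, the telescopic dimension is infinite. □

The assumption on $X$ in Corollary 4.2 cannot be omitted.

**Example 4.1.** Let $Q$ be a tripod, formed by three rays with common origin $q$. Fix $p\in Q$ with $d(p,q)=1$, and consider the Hadamard space

$$X=\Big\{(x_n)\in Q^{\mathbb N}:\sum_nd^2(x_n,p)<\infty\Big\}$$

with the $\ell^2$ metric. The formula $(Tx)_n=(1-2^{-n})x_n\oplus2^{-n}q$ defines a nonexpansive self-mapping of $X$. It has no fixed point, since $(q,q,\dots)\notin X$.

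Given $x\in X$ and $\lambda>0$, take $z_n\in[q,x_n]$ with $d(q,z_n)=d(q,x_n)/(1+\lambda2^{-n})$. Then $z\in X$. Segments issuing from $q$ are flat in $Q$, so

$$\overrightarrow{z_nx_n}=\lambda2^{-n}\overrightarrow{qz_n}=\lambda\overrightarrow{(Tz)_n\,z_n}.$$

The quasilinearization of $X$ is the sum of those of its factors. Hence $\lambda^{-1}\overrightarrow{zx}=A_Tz$, and $A_T$ is an operator in $\mathcal S(X)$ without zeros.

An affine function on $Q$ is constant, because any two of its three outward slopes at $q$ add up to zero. The sequences that equal $p$ in all but finitely many coordinates are dense in $X$. So every continuous affine function on $X$ is constant. The height function of an epigraph is continuous, affine and nonconstant, and therefore $X$ is not an epigraph.

**Remark 4.1.** Convergence of directions under a positive escape rate, as in Step 2, is in the spirit of Karlsson and Margulis [11]. The use of telescopic dimension in place of compactness follows Caprace and Lytchak [7]. For non-proper spaces of infinite telescopic dimension, Theorem 4.1 does not give a full characterization of when **R1** can fail.

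## 5. Shape and boundedness of the solution set

The next theorem identifies all nonempty solution sets, without any assumption on dimension or compactness.

**Theorem 5.1.** *A nonempty subset $F$ of a Hadamard space $X$ is the zero set of an operator in $\mathcal S(X)$ if and only if $F$ is closed and convex and $[P_Fx,x]$ is flat for every $x\in X$. In particular, some operator in $\mathcal S(X)$ satisfies* **R2** *if and only if $X$ contains a bounded set of this kind.*

*Proof.* Let $F=A^{-1}(\mathbf0)$ with $A\in\mathcal S(X)$. Then $F$ is closed and convex. The segments $[J_nx,x]$ are flat by Lemma 3.2, and they converge to $[P_Fx,x]$ by Theorem 2.1.

Conversely, let $F$ have the stated properties and write $P=P_F$. Since $P$ is nonexpansive, $A_P$ is monotone, and its zero set is $F$. Given $x$ and $\lambda>0$, put

$$z=\tfrac{\lambda}{1+\lambda}Px\oplus\tfrac1{1+\lambda}x.$$

Then $Pz=Px$, and flatness gives

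$$\overrightarrow{zx}=\tfrac\lambda{1+\lambda}\overrightarrow{Px\,x}=\lambda\overrightarrow{Pz\,z}.$$

So $A_P\in\mathcal S(X)$. The last assertion follows from Theorem 2.1. □

We say that $X$ is *conical at* $o$ if it is isometric to a closed convex subset of the Euclidean cone over a complete CAT(1) space, with $o$ corresponding to the vertex.

**Theorem 5.2.** *Let $X$ be a Hadamard space and $o\in X$. There is $A\in\mathcal S(X)$ with $A^{-1}(\mathbf0)=\{o\}$ if and only if $X$ is conical at $o$.*

*Proof.* By (2.2), segments issuing from the vertex of a cone are flat. So sufficiency follows from Theorem 5.1.

Conversely, if such an operator exists, then all segments from $o$ are flat. Let $x,y\ne o$, and put $x_s=(1-s)o\oplus sx$ and $y_t=(1-t)o\oplus ty$. Then

$$\langle\overrightarrow{ox_s},\overrightarrow{oy_t}\rangle=st\langle\overrightarrow{ox},\overrightarrow{oy}\rangle.$$

The comparison angle at $o$ between $x_s$ and $y_t$ is therefore independent of $s,t\in(0,1]$, and it equals the Alexandrov angle $\angle_o(x,y)$. Hence

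$$d^2(x,y)=d^2(o,x)+d^2(o,y)-2d(o,x)d(o,y)\cos\angle_o(x,y).$$

Thus the logarithm map at $o$ embeds $X$ isometrically in the Euclidean cone over the completed space of directions at $o$. That space is CAT(1) by [6, Theorem II.3.19]. The image is complete and geodesic, hence closed and convex. □

For geodesically complete spaces, this conclusion persists under **R2** up to an error controlled by the size of the solution set. Let $C$ denote the Euclidean cone over the boundary $\partial X$ with its angular metric [6, Chapter II.9].

**Theorem 5.3.** *Let $X$ be a geodesically complete Hadamard space. Suppose that $A\in\mathcal S(X)$ satisfies* **R2**, *and put $F=A^{-1}(\mathbf0)$. Then there is a surjection $\nu:X\to C$ such that*

$$d(x,y)-\operatorname{diam}F\le d(\nu(x),\nu(y))\le d(x,y)\qquad(x,y\in X).$$

*Proof.* Write $P=P_F$. For $x\notin F$, extend $[Px,x]$ to a ray $c_x$ from $Px$. This ray makes an angle of at least $\pi/2$ with every segment from $Px$ into $F$ [6, Proposition II.2.4]. So all its points project to $Px$, and it is flat by Theorem 5.1. By (3.1), two flat rays that agree initially coincide. Hence $c_x$ is unique. Put $\nu(x)=(d(x,F),c_x(\infty))$, and map $F$ to the vertex.

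For $r>0$, let $x_r=c_x(r\,d(x,F))$, with $x_r=x$ when $x\in F$. By flatness,

$$\overrightarrow{x_ry_r}=\overrightarrow{Px\,Py}+rv,\qquad\text{where } v=\overrightarrow{Py\,y}-\overrightarrow{Px\,x}.$$

By [6, Proposition II.9.8], the distance $\rho=d(\nu(x),\nu(y))$ equals $\lim_{r\to\infty}d(x_r,y_r)/r$. Therefore $\rho=\|v\|$ and $\rho^2=\langle v,v\rangle$. Taking $r=1$, we get $d(x,y)\le\operatorname{diam}F+\rho$.

The projection inequality $\langle\overrightarrow{Px\,x},\overrightarrow{Px\,Py}\rangle\le0$ and its counterpart for $y$ give $\langle v,\overrightarrow{Px\,Py}\rangle\ge0$. Hence

$$d^2(x,y)=d^2(Px,Py)+2\langle v,\overrightarrow{Px\,Py}\rangle+\rho^2\ge\rho^2.$$

For surjectivity, let $\xi\in\partial X$ have Busemann function $b$. This continuous convex function attains its minimum over the bounded closed convex set $F$ at some point $p$. Let $c$ be the ray from $p$ to $\xi$. For $q\in F$,

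$$d(c(s),q)\ge b(q)-b(c(s))\ge s.$$

So $Pc(s)=p$ and $\nu(c(s))=(s,\xi)$. □

**Example 5.1.** Let $X$ be the tree obtained by attaching two rays at each end of a nondegenerate segment $F$. Along each attached ray $c$ we have $d(c(s),w)=|s-s_w|$ for some $s_w\in\mathbb R$, so these rays are flat. Thus $A_{P_F}\in\mathcal S(X)$ satisfies **R2**. From every point of $X$, however, there issues a segment with a branch point in its interior, and such a segment is not flat. So **R2** alone does not make $X$ conical.

## 6. Application to Hadamard manifolds and cocompact spaces

In this section $X=Y\times H$, where $H$ is a real Hilbert space and $Y$ is a geodesically complete Hadamard space not isometric to a product $Y'\times\mathbb R$. Either factor may be a point. We assume one of the following:

- **(M)** every nondegenerate segment of $Y$ lies on exactly one line;
- **(C)** $Y$ is proper and cocompact.

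Every Hadamard space has a canonical splitting with maximal Hilbert factor, and isometries preserve it [6, Theorem II.6.15]. Hence **(M)** covers all Hadamard manifolds, and **(C)** covers all proper, geodesically complete, cocompact Hadamard spaces.

**Lemma 6.1.** *Under these assumptions, $Y$ contains no flat ray.*

*Proof.* Suppose first that $c$ is a flat ray with a unique extension to a line $\ell$. By (3.1), the Busemann function of $c$ is $-\varphi$. Given $w\in Y$, extend the ray from $w$ asymptotic to $c$ to a line $\sigma$ with $\sigma(0)=w$. Then $\varphi(\sigma(t))=\varphi(w)+t$ for all $t\in\mathbb R$.

The segments $[c(0),\sigma(-n)]$ converge to the ray $c'$ from $c(0)$ to $\sigma(-\infty)$ [6, Chapter II.8]. By Lemma 3.1, $\varphi$ is linear on them, with slopes

$$\frac{\varphi(w)-n}{d(c(0),\sigma(-n))}\longrightarrow-1.$$

So $\varphi(c'(t))=-t$, and (3.1) gives $d(c(s),c'(t))=s+t$. The rays $c'$ and $c$ thus form a line, which must be $\ell$. Therefore $\sigma$ is parallel to $\ell$. As $w$ was arbitrary, [6, Theorem II.2.14] yields $Y=Y'\times\mathbb R$, a contradiction. This settles case **(M)**.

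In case **(C)**, let $c$ be any flat ray. Choose isometries $g_n$ such that the points $g_nc(n)$ stay in a compact set. A subsequence of the geodesics $s\mapsto g_nc(n+s)$ converges to a flat line $\ell$.

Let $\ell'$ be a line that agrees with $\ell$ on $[0,\infty)$, and let $t>0$. The identity $d^2(\ell(s),\ell'(-t))=(s+t)^2$ holds for $s\ge0$, and hence for all $s$ by flatness. Taking $s=-t$ shows that $\ell'=\ell$. So $\ell|_{[0,\infty)}$ is a flat ray with a unique extension, which we have already excluded. □

For $v\in H$, put $\widehat v=\overrightarrow{(y,e)(y,e+v)}\in X^*$. This element does not depend on $(y,e)$, since

$$\langle\widehat v,\overrightarrow{(y_1,e_1)(y_2,e_2)}\rangle=\langle v,e_2-e_1\rangle_H. \tag{6.1}$$

**Theorem 6.1.** *Let $X=Y\times H$ be as above, with* **(M)** *or* **(C)**. *Then $\mathcal S(X)$ consists exactly of the operators*

$$A(y,e)=\widehat{Be},\qquad\mathbb D(A)=Y\times\mathbb D(B),$$

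*where $B$ is a single-valued maximal monotone operator in $H$.*

*Proof.* These operators belong to $\mathcal S(X)$ by (6.1) and Minty's theorem [14].

Conversely, let $A\in\mathcal S(X)$ and suppose that $z=J_1x\ne x$. Extend $[z,x]$ to a ray $c$, which is flat by Lemma 3.2. Its component $c_Y$ in $Y$ has constant speed $\alpha\geq 0$. Subtracting the Hilbert part of the squared distance, we see that $d^2(c_Y(s),w)-\alpha^2s^2$ is affine for every $w\in Y$. Lemma 6.1 forces $\alpha=0$. Thus $J_1$ preserves each fibre $\{y\}\times H$.

Define $B_ye=\{v\in H:\widehat v\in A(y,e)\}$. By (6.1), the union of the graphs of all $B_y$ is the graph of a monotone operator $B$. Since $J_1$ preserves fibres, each $I+B_y$ is onto. So each $B_y$ is maximal monotone, and $B_y=B$ for all $y$. In particular, $B$ is single-valued.

It remains to exclude further elements of the graph of $A$. Let $x^*=t\overrightarrow{ab}\in A(y,e)$, and put $v=t(b_H-a_H)$, where the subscript denotes the component in $H$. Monotonicity within the fibre over $y$ gives

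$$\langle v-Be',e-e'\rangle_H\ge0\qquad(e'\in\mathbb D(B)).$$

By maximality, $v=Be$. Hence $\widehat v\in A(y,e)$, and $x^*=\widehat v$ because $A$ is single-valued. □

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, some operator in $\mathcal S(X)$ violates* **R1** *if and only if $H\ne\{0\}$, and some operator in $\mathcal S(X)$ satisfies* **R2** *if and only if $Y$ is a point. If $H=\{0\}$, then $\mathcal S(X)$ contains only the zero operator.*

*Proof.* The zero set of $A$ is $Y\times B^{-1}(0)$, and $Y$ is unbounded unless it is a point. For the existence assertions, take $B$ to be a nonzero constant and the identity, respectively. □

**Remark 6.1.** The argument also constrains multi-valued operators. Let $H=\{0\}$, as for a hyperbolic space of dimension at least two, and let $A$ be any monotone operator satisfying the range condition. By Lemmas 3.2 and 6.1, $A(J_\lambda x)$ is uncountable whenever $x$ is not a zero of $A$.

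## 7. Application to fixed point theory

The preceding results show how strong the range condition in [16, Corollaries 7.1 and 7.2] is. They also give the exact class of spaces in which the homothety of [16, Example 7.1] satisfies it.

**Corollary 7.1.** *Let $T$ be a nonexpansive self-mapping of a Hadamard space $X$.*

(i) *Suppose that $X$ is proper or has finite telescopic dimension, and is not an epigraph. If $A_T$ satisfies the range condition, then $T$ has a fixed point.*

(ii) *Let $Tx=tx\oplus(1-t)o$, where $0<t<1$. Then $A_T$ satisfies the range condition if and only if $X$ is conical at $o$.*

(iii) *Let $X=Y\times H$ be as in Theorem 6.1. Then $A_T$ satisfies the range condition if and only if $T(y,e)=(y,Se)$ for a nonexpansive mapping $S:H\to H$.*

*Proof.* Part (i) follows from Corollary 4.2.

In (ii), $o$ is the only fixed point, so necessity follows from Theorem 5.2. If $X$ is conical at $o$, then $A_Tx=(1-t)\overrightarrow{ox}$. This is a positive multiple of the operator constructed in Theorem 5.1 for $F=\{o\}$.

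In (iii), the equality $A_T(y,e)=\widehat{Be}$ is equivalent to $T(y,e)=(y,e-Be)$. Moreover, $I-S$ is maximal monotone for every nonexpansive $S:H\to H$. So Theorem 6.1 applies. □

On a hyperbolic space of dimension at least two, the hypotheses of those two corollaries of [16] therefore hold only for the identity. We end by checking that their conclusions remain true for every nonexpansive mapping.

**Proposition 7.2.** *Let $T$ be a nonexpansive self-mapping of a Hadamard space, with fixed point set $F(T)$. Then $A_T$ satisfies* **R1** *if and only if $F(T)\ne\emptyset$, and it satisfies* **R2** *if and only if $F(T)$ is nonempty and bounded.*

*Proof.* If $p\in F(T)$, monotonicity gives **R1** with $y=z=p$. Conversely, assume **R1** with data $z,\delta$. For $0<t<1$, the contraction principle gives a point $x_t=(1-t)z\oplus tTx_t$. If $d(y,z)<d(x_t,z)$, then (2.1) yields

$$d^2(x_t,y)<t\big(d^2(Tx_t,y)-d^2(Tx_t,x_t)\big),$$

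and hence $\langle A_Tx_t,\overrightarrow{yx_t}\rangle<0$. So **R1** forces $d(x_t,z)\le\delta$. It follows that $d(x_t,Tx_t)\le(1-t)\delta/t\to0$ as $t\to1$. A nonexpansive mapping with a bounded approximate fixed point sequence has a fixed point (see [16, Lemmas 2.4 and 2.5]).

By monotonicity, **R2** implies **R1** and excludes fixed points $x$ with $d(x,z)>\delta$. Conversely, let $F(T)$ be nonempty and bounded. Take $z\in F(T)$ and $\delta>\operatorname{diam}F(T)$. If $d(x,z)>\delta$, then $l=d(x,Tx)>0$. Put $y=\frac23x\oplus\frac13Tx$. By (2.1), $d(y,z)<d(x,z)$, and

$$\langle A_Ty,\overrightarrow{yx}\rangle=\langle\overrightarrow{Ty\,Tx},\overrightarrow{yx}\rangle+\langle\overrightarrow{Tx\,y},\overrightarrow{yx}\rangle\ge-\frac{l^2}9+\frac{2l^2}9>0.$$

Thus **R2** holds. □
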